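# The Optimal Delay of All-or-None Termination for Distributed Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how long the agents of a distributed optimization algorithm must wait after convergence so that faulty agents cannot stop some of them while the others continue. We consider $n$ agents with private links, of which at most $f<n/2$ are faulty. The faulty agents do not form a cut-set but may inject faults at any time. On networks of bounded diameter, the optimal worst-case delay for failure probability $\epsilon\le 1/200$ is

$$\Theta\left(\min\left\{n,\ \frac1\epsilon+\frac{f}{\ln n}\,\ln\frac{n\ln n}{f\epsilon}\right\}\right).$$

With a constant fraction of faulty agents and constant $\epsilon$, this is $\Theta(n\log\log n/\log n)$. The method that attains the bound needs no trusted party and no computational assumption. The lower bound holds even when both are available, and its attack only withholds messages.

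**Index Terms**—Distributed Optimization, Fault Tolerance, Simultaneous Termination, Round Complexity.

## I. Introduction

In a distributed optimization algorithm, agents repeatedly solve local subproblems and exchange the results with their neighbors. Without a coordinator, they must also decide together when to stop. Stopping too soon gives an unconverged solution. Stopping at different iterations is also harmful: in a power grid, some areas would apply their dispatch while their neighbors wait for messages that never arrive.

Alkhraijah and Molzahn [1] therefore ask that all agents stop simultaneously and only after convergence. Their fault-tolerant method waits $2D+n-1$ iterations on a network of diameter $D$, and it admits any set of faulty agents that is not a cut-set. However, its guarantee of simultaneity assumes that fault injection ends before convergence. One later message can defeat it. If a faulty agent reports a zero status to one neighbor in the last iteration but one, that neighbor clears its entry (Rule R4′ of [1]) and continues, while all other nonfaulty agents stop.

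We ask what it costs to rule this out. Faulty agents may still postpone termination, as they can in [1]. Whatever they do, either all nonfaulty agents must stop together or none may stop. How many additional iterations does this guarantee require in an execution without faults?

### A. Related Work

Classical termination detection [2] and its crash-tolerant versions [3] do not require simultaneous stopping. Our problem is closer to the firing squad problem [4] and to weak Byzantine agreement [5]. Deterministic solutions to those problems without signatures need $3f+1$ agents and connectivity $2f+1$ [6]. Fitzi et al. [7] showed that private coins and private links remove the first restriction on complete networks. They run a setup that is allowed to fail and then apply the signature chains of Dolev and Strong [8]. Our method with linear delay adapts their approach.

On complete networks with signatures and a nonfaulty majority, randomized agreement takes a constant expected number of rounds [9]. Accordingly, the lower bounds in [10] and [11] are constants when $f<n/2$. On general networks, the optimal time of oblivious deterministic consensus under crashes is known [12]. There the agents must decide even when faults lengthen the paths between them. Here they may decline to stop, so long paths alone do not force a long delay.

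Varghese and Lynch [13] proved that coordinated attack over lossy links has error $\Theta(1/R)$ in $R$ rounds. Our term $1/\epsilon$ is the analogue of their result. Their protocol uses a random threshold that is hidden from the adversary, whereas our adversary controls some of the participants. Hiding a special round from the participants is a standard device in fair computation [14]–[16], and predicting one's own output before aborting is the attack of Cleve [17]. We use both ideas, together with the secretly sampled committees used in, e.g., [18]. We are not aware of an earlier tight bound in terms of $n$, $f$, and $\epsilon$ for networks in which only the connectivity of the nonfaulty agents is assumed.

### B. Contributions

Throughout the paper, $n\ge7$, $1\le f<n/2$, and $0<\epsilon\le1/200$. Define

$$\Lambda=\frac{n\ln n}{f\epsilon},\qquad \Psi=\frac{f\ln\Lambda}{\ln n},\qquad \Phi=\min\left\{n,\ \frac1\epsilon+\Psi\right\}.$$

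This paper:

- Formulates all-or-none termination under the cut-set assumption of [1],
- Gives a method with delay $n+3D+2$ for every network and every $\epsilon$ (Proposition P3),
- Reduces the delay to $O(\min\{n,\,D/\epsilon+\Psi\})$ when $D\le n^{1/4}$ (Proposition P6), and
- Proves that every method has delay $\Omega(\Phi)$ on some network of diameter two (Proposition P9).

The last two items are the main results. They match when the diameter is bounded, and they match for all $D\le n^{1/4}$ when $f=\Theta(n)$. Table I lists three cases. In particular, a single faulty agent forces a linear delay when $\epsilon\le1/n$.

**Table I.** Optimal worst-case delay on networks of bounded diameter

| Faulty agents | Failure probability | Delay |
|---|---|---|
| $f\le n^{0.99}$ | any $\epsilon$ | $\Theta(\min\{n,\ f+1/\epsilon\})$ |
| $f=\Theta(n)$ | constant | $\Theta(n\log\log n/\log n)$ |
| $f=\Theta(n)$ | $n^{-\Omega(1)}$ | $\Theta(n)$ |

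### C. Organization

Section II defines the problem. Section III gives the method with linear delay, and Section IV accelerates it. Section V proves the lower bound and depends only on Section II. Section VI contains remarks, and Section VII concludes.

## II. All-or-None Termination Problem

This section fixes the model and the guarantee that we require.

### A. Notation

The network is an undirected graph $G(\mathcal A,\mathcal E)$ with agents $\mathcal A=\{1,\dots,n\}$ and diameter $D$. The faulty agents form the set $\mathcal F$. The others form $\mathcal H=\mathcal A\setminus\mathcal F$ and induce the subgraph $G[\mathcal H]$. For a vector $y$ indexed by agents, $y[i]$ is one entry and $y[\mathcal F]$ is the restriction to $\mathcal F$. We write $[m]=\{1,\dots,m\}$. The symbol $\mathbb F$ denotes a finite field of characteristic two. Constants in asymptotic notation are absolute.

### B. Problem Statement and Definitions

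At iteration $t\ge1$, an agent receives the messages sent to it at iteration $t-1$, decides whether to terminate, and sends messages to its neighbors. The status $B_i^t\in\{0,1\}$ indicates whether agent $i$ meets its local termination criterion. We denote by $T_G$ the first iteration at which all statuses equal one.

**Assumption 1 (A1).** The network is connected. Each agent knows $n$, $D$, $f$, $\epsilon$, its own label, and its neighbors' labels.

**Assumption 2 (A2).** Each status changes from zero to one at an iteration that is fixed in advance but unknown to the nonfaulty agents, and then stays at one. At iteration $t$, agent $i$ learns $B_i^t$ and the true value of $B_j^{t-1}$ for each neighbor $j$.

**Assumption 3 (A3).** The set $\mathcal F$ is chosen before the execution, $|\mathcal F|\le f$, and $G[\mathcal H]$ is connected.

**Assumption 4 (A4).** Agents have private coins, and only the endpoints of a link can read or write on it.

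Assumptions A1–A3 follow [1], apart from the parameters $f$ and $\epsilon$. Assumption A4 is additional. The faulty agents collude, know the network and all statuses, and have unlimited computing power. They may send arbitrary messages at every iteration, after reading those sent to them in the same iteration.

**Definition 1 (D1).** *Early termination*: A nonfaulty agent terminates at an iteration $t$ at which $B_k^t=0$ for some agent $k$ that is nonfaulty or has a nonfaulty neighbor.

A faulty agent with only faulty neighbors can conceal its status from every method, so it is left out. If there is no such agent, Definition D1 means termination before $T_G$.

**Definition 2 (D2).** *Split termination*: Two nonfaulty agents terminate at different iterations, or one terminates and the other never does.

**Definition 3 (D3).** *Reliable method with delay $R$*: A method with the following two properties for every choice of the statuses.

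1. For every behavior of the faulty agents, the probability of early or split termination is at most $\epsilon$.
2. If all agents follow the method, they all terminate by iteration $T_G+R$ with probability at least $1-\epsilon$.

The first bound applies to the whole execution, however long it lasts.

## III. All-or-None Termination Method

The method runs a sequence of overlapping *attempts*. An attempt has a fixed starting iteration and a fixed length, and it uses fresh coins. Each agent enters it *ready* or not, and finally *accepts* or *rejects*.

We describe attempts in an *ideal* form that uses *tokens*. A dealer draws the content of each token and gives the token to its owner. The faulty agents see their tokens and may then *exclude* any nonfaulty agents. An excluded agent sends nothing in this attempt and rejects.

Tokens can be copied but not forged. A nonfaulty agent's token is hidden from all other agents, and unavailable to them, until its owner *releases* it. At that moment the faulty agents obtain it. An agent *holds* a token once it has released or received it, and it immediately sends the token to all its neighbors. Propositions P1 and P2 implement this ideal form without a dealer.

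### A. Method Procedure

Each agent applies the following rules.

**Rule 0 (R0).** Start an attempt at every iteration. Be ready if your own status and the latest statuses of all your neighbors equal one. Each agent is dealt two tokens with empty content, a *key* and an *objection*.

**Rule 1 (R1).** If ready, release your key. Wait $D$ iterations, and call the iteration then reached step $0$.

**Rule 2 (R2).** At step $0$, release your objection unless you hold all $n$ keys. At step $q=1,\dots,n-1$, release it, if you have not yet done so, when you hold at least $q$ objections.

**Rule 3 (R3).** At step $n-1$, accept if you have not released your objection. Terminate as soon as you accept an attempt.

### B. Method Correctness

We use the following theorem of Applebaum, Brakerski, and Tsabary [19]; see also [20]. Suppose that every pair of $n$ parties has a private authenticated link and that $f<n/2$. For every finite function with one input and one output per party, and every $\eta>0$, there is a two-round protocol that is *secure with selective abort*. This means that the joint distribution of the faulty parties' view and the other parties' outputs can be simulated, within total variation distance $\eta$, in the following process. The parties submit inputs to a trusted party. The faulty parties receive their outputs and then choose which other parties receive an abort symbol in place of their outputs.

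**Proposition 1 (P1).** *Under Assumptions A1–A4, the same guarantee can be achieved on $G$ in $2D+2$ iterations.*

The proof combines the pads of Chaum [21] with the manipulation detection code of [22].

*Proof.* We emulate each round in $D+1$ iterations, handling all ordered pairs in parallel with independent coins. To send $x\in\mathbb F$ to agent $j$, agent $i$ picks a uniform $z\in\mathbb F$ and forms $w=(x,z,z^3+xz)$. The lower-labeled endpoint of each link picks a uniform pad in $\mathbb F^3$ and sends it across the link. Every agent adds up the pads on its links, and agent $i$ also adds $w$. All agents except $j$ flood their sums for $D$ iterations, keeping the first value received for each label. Agent $j$ adds the received values to its own sum. Without faults, the pads cancel and the result is $w$.

Suppose that $i,j\in\mathcal H$. Add $w$ to every pad along a path from $i$ to $j$ in $G[\mathcal H]$. The shifted pads are uniform and independent of $w$. Transmitting $w$ with the original pads gives the same flooded values, and the same faulty view, as transmitting $0$ with the shifted pads. Only the private sum of $j$ differs, by $w$. Thus the faulty agents learn nothing about $w$, and $j$ obtains $w+\Delta$, where $\Delta=(\Delta_1,\Delta_2,\Delta_3)$ is independent of $w$. This is a valid codeword only if

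$$\Delta_2z^2+(\Delta_2^2+\Delta_1)z+\Delta_2^3+(x+\Delta_1)\Delta_2+\Delta_3=0.$$

For $\Delta\ne0$, the left side is a nonzero polynomial in $z$, so it vanishes with probability at most $2/|\mathbb F|$.

An agent aborts if it obtains an invalid codeword or an abort symbol. If it aborts in the first round, it sends abort symbols in the second.

A coalition in the complete network can reproduce this execution. It emulates each transmission between nonfaulty agents with $w=0$ and reads off $\Delta$. It emulates all other transmissions exactly, since it knows their messages. It thereby learns which agents would abort, and it discards the second-round messages of those that would abort in the first round. Unless a manipulation goes undetected, every agent that does not abort has the same protocol view as in the complete network. The emulation therefore only adds aborts that the coalition can determine, which selective abort permits. A large field makes the additional error arbitrarily small. ∎

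**Proposition 2 (P2).** *For every $\eta>0$, an ideal attempt can be implemented with $2D+2$ iterations of dealing so that, for every behavior of the faulty agents, the nonfaulty decisions are within distance $\eta$ of those in an ideal attempt.*

We use information checking in the manner of [23].

*Proof.* Represent a token by a uniform polynomial $P$ of degree at most $n$ over a large field $\mathbb F$, with the content as its constant term. The owner receives $P$. Every agent receives a private check $(x,P(x))$, where $x\ne0$ is uniform and independent for each agent and token. An agent examines at most one candidate per token, neighbor, and iteration, and keeps a candidate if it passes the check.

The agents generate these data by Proposition P1. Each submits a random string, and the function uses the exclusive-or of the strings as the dealer's coins. Long strings approximate the required distribution arbitrarily well. Aborting corresponds to being excluded.

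The faulty agents' checks are independent of the content of a nonfaulty agent's token. Even given the content, they leave $P$ uniform on an affine space of dimension at least one.

Now consider the execution in which nonfaulty agents ignore their checks and keep only true tokens that have been released or have faulty owners. This is an ideal attempt. It agrees with the real one until someone presents either a true token that its nonfaulty owner has not released, or a false polynomial that passes a nonfaulty check. In the ideal execution, each candidate does so with probability at most $1/|\mathbb F|+n/(|\mathbb F|-1)$. The number of candidates is bounded independently of $\mathbb F$, so a large field suffices. ∎

**Proposition 3 (P3).** *Rules R0–R3 give a reliable method with delay $n+3D+2$.*

*Proof.* Consider an ideal attempt. If some nonfaulty agent is excluded or not ready, its key is never released, and all nonfaulty agents reject.

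Otherwise, suppose that a nonfaulty agent $i$ objects at step $q$ and that a nonfaulty neighbor $j$ never objects. Agent $i$ then holds at least $q+1$ objections, none of which belongs to $j$. Hence $q+1\le n-1$. Agent $j$ holds all of them at step $q+1$ and objects by Rule R2, a contradiction. Since $G[\mathcal H]$ is connected, the nonfaulty agents make the same decision. If all agents are ready and follow the rules, they all accept.

To combine the attempts, imagine that agents keep running after they accept. This changes nothing up to the first acceptance by a nonfaulty agent. The nonfaulty agents then run the attempts independently, so when analyzing one attempt we may give the coins of all others to the faulty agents.

Implement the attempt that starts at iteration $\tau$ with $\eta=\epsilon/(16\tau^2)$. These errors sum to less than $\epsilon/8$. Outside an event of that probability, the first acceptance is unanimous among the nonfaulty agents, and all of them were ready for that attempt. Thus the termination is neither split nor early. Without faults, the attempt starting at $T_G+1$ is accepted after $(2D+2)+D+(n-1)$ iterations. ∎

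## IV. Accelerated Termination Method

We now run *fast attempts* alongside those of Section III. In a fast attempt, the agents climb through $K$ levels, and nonfaulty agents never differ by more than one level. Levels below a secret level $s$ mean "wait," and the others mean "go." To cause a split, the faulty agents must interrupt the climb exactly at $s$.

The meaning of a level is spread over $n$ tickets. A nonfaulty agent must be able to read it from nearby tickets, while the faulty agents must not recognize the first go level from theirs. These demands conflict when the faulty agents own more tickets than the reader can collect. We resolve the conflict by letting wait levels occasionally look like go levels to all faulty agents at once.

**Definition 4 (D4).** *Ticket scheme with parameters $(L,\Gamma,\delta)$*: Two distributions, *go* and *wait*, on vectors $y$ of $n$ bit strings of a fixed length, together with a rule for reading the type of $y$ from some of its entries. Call $y$ *legible* if each $i\in\mathcal H$ reads the correct type from every set of entries that includes those within distance $L$ of $i$ in $G[\mathcal H]$. For every $\mathcal F$ allowed by Assumption A3, we require the following.

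1. $\Pr_{\rm go}(y[\mathcal F]=v)\le\Gamma\Pr_{\rm wait}(y[\mathcal F]=v)$ for all $v$.
2. A go vector is always legible. Conditioned on any value of $y[\mathcal F]$, a wait vector is legible with probability at least $1-\delta$.

### A. Accelerated Method Procedure

Fix a ticket scheme and an integer $K$. Each agent applies the following rules in addition to Rules R0–R3.

**Rule 0 (R0′).** When your status becomes one, flood the iteration number as your stamp. Keep the first stamp received for each agent. Your *trigger* is the first iteration at which you have all $n$ stamps and the largest is at least $D$ iterations old. Start a fast attempt at every iteration. Be ready for it only if this iteration is your trigger and you are ready in the sense of Rule R0.

**Rule 1 (R1′).** The dealer draws $s\in[K]$ uniformly. It then draws independent vectors $y_1,\dots,y_K$, using wait for $\ell<s$ and go for $\ell\ge s$. For each level $\ell$, agent $i$ is dealt a *key* whose content is an independent uniform vector $\kappa_{i,\ell}$ of $n$ strings, and a *ticket* whose content is $y_\ell[i]\oplus\bigoplus_{j\in\mathcal A}\kappa_{j,\ell}[i]$.

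**Rule 2 (R2′).** Run $K$ phases of $D$ iterations each. At the start of phase $\ell$, release your key of level $\ell$ if you are ready and have completed all earlier phases. You *complete* the phase if you hold all $n$ keys of level $\ell$ at its end. Let $c_i$ be the number of phases that agent $i$ completes.

**Rule 3 (R3′).** After phase $K$, release all your tickets and wait $L$ iterations. If $c_i=0$, reject. Otherwise, use the keys of level $c_i$ to unmask the tickets of that level that you hold. Accept and terminate if they read go, and reject otherwise.

The trigger is essentially the basic termination method of [1], and it equals $T_G+D$ in the absence of faults. It need not tolerate faults. Its purpose is to make each agent ready for at most one fast attempt, so that the faulty agents cannot guess $s$ repeatedly.

### B. Accelerated Method Correctness

We first construct two ticket schemes, then analyze one fast attempt, and finally choose the parameters.

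**Proposition 4 (P4).** *There is a ticket scheme with parameters $(f,1,0)$. For every $p\in(0,1)$ and integer $1\le r\le n/2$, there is also one with parameters*

$$\left(3r,\ \ (1-p)^{-f},\ \ \frac nr\,e^{-pr}\right).$$

*Proof.* For the first scheme, use Shamir's sharing [24] of the type, with a polynomial of degree at most $f$. Any $f$ entries are independent of the type, and any $f+1$ entries determine it. Since $G[\mathcal H]$ is connected and has more than $f$ agents, each of its balls of radius $f$ has at least $f+1$ agents.

For the second scheme, the go vector is zero. In a wait vector, each entry independently equals one with probability $p$. An agent reads go exactly when all entries that it knows are zero. The first condition of Definition D4 holds with $\Gamma=(1-p)^{-f}$, and the go vector is legible.

Choose a maximal set of centers with pairwise distances greater than $2r$ in $G[\mathcal H]$. Their balls of radius $r$ are disjoint, and each has at least $r$ agents because $|\mathcal H|>n/2$. Thus there are at most $n/r$ balls. Every nonfaulty agent is within $2r$ of a center, and hence within $3r$ of an entire ball. A wait vector is therefore legible if every ball contains a one. This event is independent of $y[\mathcal F]$ and fails with probability at most $(n/r)(1-p)^r\le(n/r)e^{-pr}$. ∎

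**Proposition 5 (P5).** *An ideal fast attempt has the following properties.*

1. *If all agents are ready and follow the rules, all accept.*
2. *If some nonfaulty agent is not ready, all nonfaulty agents reject.*
3. *The nonfaulty agents disagree with probability at most $\Gamma/K+2\delta$.*

*Proof.* In the first case, $c_i=K\ge s$ for every agent, and all agents read go.

In general, let $\lambda$ be the number of phases in which every nonfaulty agent releases its key. If $\lambda=0$, all nonfaulty agents have $c_i=0$ and reject. This proves the second claim. If $\lambda\ge1$, no nonfaulty agent is excluded, each has completed $\lambda-1$ phases, and none can complete phase $\lambda+1$. Hence $c_i\in\{\lambda-1,\lambda\}$ for all $i\in\mathcal H$. Regard level $0$ as a legible wait level. Disagreement then requires that $\lambda=s$, or that one of the levels $\lambda-1$ and $\lambda$ is illegible.

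The event $\lambda=\ell$ is determined by the end of phase $\ell$. Until then, no nonfaulty agent releases a ticket or a key of a higher level. The faulty agents' tickets of higher levels are masked by unreleased uniform keys. Consequently, there are functions $\phi_\ell$ such that, for any array $y_1,\dots,y_K$ used by the dealer,

$$\Pr(\lambda=\ell\mid s,y_1,\dots,y_K)=\phi_\ell\big(y_1[\mathcal F],\dots,y_\ell[\mathcal F]\big),\qquad \sum_{\ell=1}^K\phi_\ell\le1. \tag{1}$$

Let $\mathbb E_0$ denote expectation when all $K$ vectors are independent wait vectors. Given $s=\ell$, the distribution of the first $\ell$ vectors differs from this only in the last vector. The first condition of Definition D4 gives

$$\Pr(\lambda=s)=\frac1K\sum_{\ell=1}^K\mathbb E[\phi_\ell\mid s=\ell]\le\frac\Gamma K\sum_{\ell=1}^K\mathbb E_0[\phi_\ell]\le\frac\Gamma K.$$

By (1), $\lambda$ is independent of the nonfaulty entries once $s$ and all faulty entries are given. Each of the levels $\lambda-1$ and $\lambda$ is therefore illegible with probability at most $\delta$. ∎

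**Proposition 6 (P6).** *If $D\le n^{1/4}$, there is a reliable method with delay $O(\min\{n,\ D/\epsilon+\Psi\})$.*

*Proof.* Combine the attempts as in Proposition P3. The implementation errors of both kinds of attempts sum to less than $\epsilon/4$. Readiness for a fast attempt is determined before its coins are tossed, and there is at most one fast attempt for which all nonfaulty agents are ready. By Proposition P5, the method is reliable if $\Gamma/K\le\epsilon/4$ and $\delta\le\epsilon/4$. Its delay is at most

$$\min\{\,n+3D+2,\ \ (K+3)D+L+2\,\}.$$

If $\Lambda\ge n^{1/4}$, use the first ticket scheme and $K=\lceil4/\epsilon\rceil$. Then $L=f\le4\Psi$, and the claim follows.

If $\Lambda<n^{1/4}$, then $1/\epsilon<n^{1/4}$ and $\Psi\ge f/\ln n>n^{3/4}$. Use the second scheme with

$$p=\frac{\ln n}{8f},\qquad r=\lceil8\Psi\rceil,\qquad K=\left\lceil\frac{4n^{1/4}}{\epsilon}\right\rceil.$$

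We may assume $r\le n/2$, since otherwise Proposition P3 already suffices. As $p\le1/2$, we have $\Gamma\le e^{2pf}=n^{1/4}$. As $pr\ge\ln\Lambda$, we have

$$\delta\le\frac{n}{8\Psi\Lambda}=\frac{\epsilon}{8\ln\Lambda}\le\frac\epsilon8.$$

Finally, $K=O(n^{1/2})$, so $(K+3)D=O(n^{3/4})=O(\Psi)$. Also $L=3r=O(\Psi)$. ∎

## V. Lower Bound on the Delay

Fix an integer $R\ge1$ such that $m=\lfloor(n-2)/(R+1)\rfloor\ge2$. The network $G_R$ has a *center*, a *hub*, and $m$ disjoint paths of $R+1$ agents, called *legs*. One end of each leg is adjacent to the center, and the other end is its *tip*. Any remaining agents are adjacent to the center. The hub is adjacent to every other agent. The diameter is two, and removing the hub together with any set of legs leaves a connected graph.

Suppose that a reliable method with delay $R$ exists on $G_R$. The method may be designed for this network and may use secrets distributed by a trusted party. We count such secrets among the agents' coins.

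Let every status become one at an arbitrary iteration $T$, and fix all coins. For $0\le t\le R$, let $Z_t\subseteq[m]$ be the set of legs whose tips terminate by iteration $T+R$ when the hub falls silent at iteration $T+t$ and no other deviation occurs.

The distance from the center to a tip, avoiding the hub, is $R+1$. This has the following consequence.

> **Locality.** Whether a tip terminates by $T+R$ depends only on the states and coins of its leg at iteration $T$ and on the hub's messages to that leg from iteration $T$ onward.

Call the sequence $Z=(Z_t)$ *regular* if $Z_0=\emptyset$ and $Z_R=[m]$. Silence beginning at $T+R$ cannot affect decisions up to that iteration, so $\Pr(Z_R=[m])\ge1-\epsilon$. If the hub is silent from $T$, the tips behave exactly as they would if the center's status stayed zero through $T+R$. Their termination would then be early, so $\Pr(Z_0=\emptyset)\ge1-\epsilon$. Hence $Z$ is regular with probability at least $1/2$. For a regular sequence, let $t^*\in[R]$ be the first index with $Z_{t^*}=[m]$.

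Given a set $J$ of at most $m-2$ legs, call an index $t\in[R]$ *splitting* if some leg outside $J$ lies in $Z_t$ and some leg outside $J$ does not lie in $Z_{t-1}\cap Z_t$.

**Proposition 7 (P7).** *Suppose that an observer chooses $J$ independently of the agents' coins, with $|J|\le m-2$ and $1+|J|(R+1)\le f$. It sees $Z_1\cap J,Z_2\cap J,\dots$ in order and may stop after any observation. Then it stops at a splitting index with probability at most $4\epsilon$.*

*Proof.* Make the hub and the legs in $J$ faulty. They toss their coins in advance and follow the method. At iteration $T+t-1$, the hub computes its outgoing messages. Before sending them, the faulty agents can compute $Z_t\cap J$ by locality. If the observer stops at $t$, the hub sends each leg its messages independently with probability $1/2$, and is silent afterward.

By locality, the tip of a served leg terminates by $T+R$ exactly when that leg is in $Z_t$. For an unserved leg, the same holds with $Z_{t-1}$. Each leg outside $J$ thus has two equally likely outcomes, which may coincide.

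If $t$ is splitting, these outcomes are not all equal. Since at least two legs lie outside $J$, there are unequal outcomes that belong to two different legs. Both occur with probability at least $1/4$, and the termination is then split. Definition D3, averaged over $J$, gives the bound. ∎

The observer's difficulty is that the legs it watches may enter $Z_t$ while no other leg does. The next proof shows that there cannot be enough such false alarms for sets of every size.

**Proposition 8 (P8).** *We have $R\ge1/(8\epsilon)$. Moreover, if $b\ge1$ is an integer with $8b\le m$ and $1+2b(R+1)\le f$, then*

$$R^{8/b}\ \ge\ \frac{m^2}{2^{12}\,\epsilon\,(1+\ln R)}. \tag{2}$$

*Proof.* For the first claim, take $J=\emptyset$ and stop at a uniform index. The index $t^*$ of a regular sequence is splitting, so $1/(2R)\le4\epsilon$.

For the second claim, order the legs uniformly at random, and let $S_k$ consist of the first $2k$ legs. The observer picks $k\in[b]$ uniformly and takes $J=S_k$. It counts the indices $t$ with $S_{k-1}\subseteq Z_t$. If the $i$-th such index also has $S_k\subseteq Z_t$, it stops there with probability $\min\{1,\alpha/i\}$, where

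$$\alpha=\frac{m^2}{32(1+\ln R)}.$$

Fix a regular sequence $Z$ and a leg $g^*\notin Z_{t^*-1}$. For a set $S$ of legs, let $N(S)$ be the number of indices $1\le t\le t^*$ with $S\subseteq Z_t$. Thus $1\le N(S)\le R$. Let $t_1<t_2<\cdots$ be the indices counted by $N(S_{k-1})$. We consider three events, over the choice of the ordering and of $k$.

*Event 1:* $g^*\notin S_k$. This fails with probability at most $2b/m\le1/4$.

*Event 2:* $W\le1/2$, where $W$ is the sum of $\alpha/i$ over all $i$ with $Z_{t_i}=S_k$. Given $k$ and $S_{k-1}$, the indices $t_i$ are fixed, and $S_k\setminus S_{k-1}$ is uniform among $\binom{m-2k+2}{2}\ge m^2/4$ pairs. For each $i$, at most one pair gives $Z_{t_i}=S_k$. Therefore

$$\mathbb E[W]\le\frac{4\alpha}{m^2}\sum_{i=1}^R\frac1i\le\frac18.$$

By Markov's inequality, the event fails with probability at most $1/4$.

*Event 3:* $N(S_{k-1})\le R^{8/b}N(S_{k+1})$. For every ordering,

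$$\prod_{k=1}^b\frac{N(S_{k-1})}{N(S_{k+1})}=\frac{N(S_0)N(S_1)}{N(S_b)N(S_{b+1})}\le R^2,$$

and every factor is at least one. At most $b/4$ factors exceed $R^{8/b}$, so the event fails with probability at most $1/4$.

All three events hold with probability at least $1/4$. Assume that they do. Then every index $t\le t^*$ with $S_k\subsetneq Z_t$ is splitting. Indeed, $Z_t$ contains a leg outside $J$. If $t<t^*$, then $Z_t$ also misses a leg, which must lie outside $J$. If $t=t^*$, then $g^*$ lies outside both $J$ and $Z_{t-1}$.

Toss the observer's stopping coins in advance. By Event 2, with probability at least $1/2$, no coin says to stop at an index $t\le t^*$ with $Z_t=S_k$. The coins at indices $t\le t^*$ with $S_k\subsetneq Z_t$ are independent of these. There are at least $N(S_{k+1})$ of them, and each says to stop with probability at least $\min\{1,\alpha/N(S_{k-1})\}$. By Event 3, their probabilities sum to at least

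$$x=\min\{1,\ \alpha R^{-8/b}\}.$$

Hence one of them says to stop with probability at least $1-e^{-x}\ge x/2$.

Altogether, the observer stops at a splitting index with probability at least

$$\frac12\cdot\frac14\cdot\frac12\cdot\frac x2=\frac{x}{32}.$$

Proposition P7 gives $x\le128\epsilon<1$. Thus $\alpha R^{-8/b}\le128\epsilon$, which is (2). ∎

**Proposition 9 (P9).** *There is a network with $n$ agents and diameter two on which every reliable method has delay greater than $2^{-11}\Phi$.*

*Proof.* Let $R=\lceil2^{-11}\Phi\rceil$. Since $\Phi\le n$ and $n\ge7$, the network $G_R$ has $m\ge2$ legs. Suppose that it admits a reliable method with delay $R$.

Proposition P8 gives $R\ge1/(8\epsilon)\ge25$, and hence

$$R+1\le2^{-10}\Phi\le2^{-10}(8R+\Psi).$$

It follows that $R+1\le2^{-9}\Psi$. It also follows that $1/\epsilon\le8R\le n$, so $\ln\Lambda\le3\ln n$. Therefore

$$u:=\frac f{R+1}\ \ge\ \frac{2^9\ln n}{\ln\Lambda}\ >\ 8.$$

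Take $b=\lfloor u/8\rfloor\ge u/16$. Since $n-2\ge f$, we have $8b\le\lfloor u\rfloor\le m$. We also have $1+2b(R+1)\le1+f/4\le f$. Thus (2) applies. Its left side satisfies

$$R^{8/b}\le n^{128/u}\le\Lambda^{1/4}.$$

For its right side, we use $1+\ln R\le2\ln n$ and

$$m\ge\frac{n}{2(R+1)}=\frac{nu}{2f}\ge\frac{2^8\,n\ln n}{f\ln\Lambda}.$$

These bounds, together with $n/f>2$ and $\ln\Lambda\le4\Lambda^{1/4}$, give

$$\frac{m^2}{2^{12}\epsilon(1+\ln R)}\ge\frac{8n}{f}\cdot\frac{\Lambda}{\ln^2\Lambda}\ge\Lambda^{1/2}.$$

Since $\Lambda>1$, this contradicts (2). ∎

## VI. Remarks and Extensions

This section discusses the delay on small networks, recovery from faults, and the scope of the bounds.

### A. Overlapping the Dealing

Rules R0–R3 do not use readiness until the keys are released, so the agents may evaluate it then. If $T_G\ge2D+2$, the dealing takes place during the optimization, and the delay falls to $D+n$. This is at most the delay $2D+n-1$ of [1]. For the power system in [1], with $n=22$ and $D=7$, the two formulas give 29 and 35 iterations.

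### B. Recovery From Faults

Every attempt is dealt afresh. If the faulty agents return to the rules while the others are still running, an attempt of Section III that starts after both that time and $T_G$ succeeds, up to its implementation error. Earlier faults can use up the agents' one fast attempt, but they cannot prevent termination afterward.

### C. Strength of the Lower Bound

The attack of Section V runs the faulty agents' own programs and withholds messages. It forges nothing and is efficient whenever the method is, so signatures and other cryptographic tools do not prevent it. It also works for every $T$, so preparation before convergence does not help.

The discussion in [1] suggests a stronger reading of the cut-set assumption, in which every faulty agent also has a nonfaulty neighbor. For $f=\Theta(n)$, the bound $\Omega(\Phi)$ holds under this reading too. Replace the hub by one hub per leg, adjacent to that leg and to the center, which gives diameter four. Make the legs in $J$ and the hubs of all other legs faulty. This adds only $m=O(\log n)$ faulty agents. The faulty agents compute $Z_t\cap J$ by reading the current messages to the legs in $J$ before sending their own. The rest of the argument is unchanged apart from constants.

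### D. Limitations

Our results count iterations only. The dealing uses general secure computation and has much longer messages than the method of [1]. We have not implemented it or optimized the constants, and the acceleration of Section IV is asymptotic. The upper bounds rely on private links, a fixed faulty set, and a nonfaulty majority. For growing $D$ and small $f$, we have not shown that the term $D/\epsilon$ is necessary.

## VII. Conclusion

This paper determines the delay needed to prevent both early and split termination when faulty agents do not form a cut-set and may misbehave at any time. On networks of bounded diameter, the optimal worst-case delay is $\Theta(\Phi)$. A linear wait is necessary when $\epsilon\le1/n$, even with one faulty agent. For constant $\epsilon$ and a constant fraction of faulty agents, the wait can be shortened by a factor of order $\log n/\log\log n$, and by no more.

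Three questions remain. The first is the exact dependence on the diameter. The second is the optimal delay when most agents are faulty. The third is whether short messages can attain the same delay.
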